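# Markov Random Fields without Positivity: Brambles and the Hammersley–Clifford Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A spatial model is usually conceived by saying how each site depends on its neighbours, but it is fitted by writing down a joint distribution. The Hammersley–Clifford theorem connects the two descriptions. For a strictly positive distribution on the colourings of a finite graph, the local and global Markov properties coincide, and they hold exactly when the logarithm of the probability is a sum of clique functions (Besag 1974; Clifford 1990). Positivity is a real restriction. Contingency tables have structural zeros, physical systems have hard constraints, and the labels in an image often have to obey rules of succession.

Moussouris (1974) showed that the theorem can fail when some colourings are forbidden, and that it survives if any site can always be recoloured black. Later work has taken two main routes. One restricts the graph: every globally Markov distribution factorises if and only if the graph is chordal (Lauritzen 1996; Geiger et al. 2006). Matúš (1992) similarly determined the graphs on which the various Markov properties agree. The other route restricts the support. Chandgotia and Meyerovitch (2016) treated three-colourings of the square lattice, and Chandgotia (2017) showed that on bipartite graphs the conclusion is preserved when the support is folded or unfolded. In response to a problem of Lauritzen about supports which are distributive lattices, Kahle and Sullivant (2024) proved the theorem for two colours when the lattice is natural, so that its covering steps change one site at a time. Geiger et al. (2006) also give an algebraic test for a given distribution to factorise, but it involves equations beyond those of conditional independence.

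Our purpose is to give an exact criterion which has the positive and the chordal cases as its two extremes. In the positive theory a colouring is simplified by blackening its light sites one at a time. When there are zeros, several sites may have to change together, and we call the minimal such sets light blocks. In Section 2 we fix a finite graph and a family of possible blocks, and allow any finite colour sets. We show that all the corresponding Markov distributions have a clique expansion on their supports if and only if every collection of pairwise touching blocks is met by a single clique. Such collections are the brambles of graph theory (Seymour and Thomas 1993). For blocks of at most $k$ sites, the condition is that there is no chordless cycle of length between $4$ and $3k$. We also find when the local and global properties agree, and we determine exactly which lattice supports force Markov distributions to factorise.

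In practice one often knows which edges of the graph carry hard constraints, without knowing much else about the support. In Section 3 we characterise the sets of edges on which arbitrary constraints can be allowed. There is just one kind of obstruction, and it can be detected in polynomial time. In its absence the zeros factorise as well, and the theorem extends to standard Borel colour spaces, with the usual product reference measure replaced by any distribution which is Markov for the constrained edges. All our graphs are finite. We do not recover the results of Chandgotia and Meyerovitch or of Chandgotia, which also cover infinite graphs.

## 2. Markov Fields with Forbidden Colourings

### 2.1. Notation

Let $G=(Z,E)$ be a finite simple graph. As in Clifford (1990), $X+Y$ and $X-Y$ denote union and difference, and a site is identified with the corresponding singleton. Let $N(X)$ consist of $X$ and all its neighbours. Sets $X$ and $Y$ *touch* if $Y$ meets $N(X)$. A *clique* is a set, possibly empty, whose sites touch pairwise. A *bramble* is a family, possibly empty, of nonempty connected sets which touch pairwise. A clique *meets* a bramble if it intersects every member.

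Each site $z$ has a finite set of colours $C_z$. The restriction of a colouring $\chi$ to $X$ is $\chi^X$, and $\chi[A,\xi]$ is the colouring which equals $\xi$ on $A$ and $\chi$ elsewhere. Let $P$ be a distribution on colourings, with support $S$. For disjoint sets $A$ and $B$, condition $M(A,B)$ is that

$$P(\chi)P(\xi)=P(\chi[A,\xi])\,P(\chi[B,\xi])\quad\text{whenever $\chi$ and $\xi$ agree off }A+B. \tag{2.1}$$

This says that the colours on $A$ and on $B$ are independent given the remaining colours. We call $P$ *globally Markovian*, or just *Markovian*, if $M(A,B)$ holds whenever $A$ and $B$ do not touch. It is *locally* Markovian if this holds when one of the two sets is a singleton, and *pairwise* Markovian if it holds when both are.

A set $S$ is *$G$-closed* if $\chi[A,\xi]\in S$ whenever $A$ and $B$ do not touch and $\chi,\xi\in S$ agree off $A+B$. This is the condition for the two sides of (2.1) to vanish together. Thus $P$ is Markovian if and only if $S$ is $G$-closed and $R=\log P$ satisfies

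$$R(\chi)+R(\xi)=R(\chi[A,\xi])+R(\chi[B,\xi]) \tag{2.2}$$

for all such $A,B$ and $\chi,\xi\in S$. A *clique function* is a function of $\chi^Y$ for some clique $Y$. Every clique function satisfies (2.2), since $Y$ misses either $A$ or $B$.

We say that $P$ is *Gibbsian* if $\log P$ is a sum of clique functions on $S$, and that $P$ *factorises* if it is a product of non-negative clique functions on the set of all colourings. Call $S$ *feasible* if it contains every colouring which agrees, on each clique, with some member of $S$. A Gibbsian distribution with feasible support factorises, because the indicator of $S$ is then a product of clique functions.

A *shading* of $S$ is a function $w(\chi)=\sum_z w_z(\chi^z)$ which is one-to-one on $S$. Any generic choice of the real functions $w_z$ gives one. We say that $\xi$ is *darker* than $\chi$ if $w(\xi)<w(\chi)$. A *light block* of $\chi\in S$ is a set $A$, minimal under inclusion, such that some darker member of $S$ agrees with $\chi$ off $A$. A colouring in $S$ is *prime* if its light blocks touch pairwise.

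Finally, let $\mathcal T$ be a family of nonempty connected sets which includes the singletons. We say that $P$ is of *type $\mathcal T$* if its support has a shading for which all light blocks belong to $\mathcal T$. By Lemma 1 below, every Markovian distribution is of type $\mathcal T$ for some $\mathcal T$. Statements about all distributions of a given type refer to all choices of finite colour sets. We can now state the main results.

**Theorem 1.** *The local and global Markov properties are equivalent for all distributions of type $\mathcal T$ if and only if any two members of $\mathcal T$ which are not singletons touch. The pairwise and global properties are equivalent for all such distributions if and only if every member which is not a singleton touches every site.*

**Theorem 2.** *Every Markovian distribution of type $\mathcal T$ is Gibbsian if and only if every bramble in $\mathcal T$ is met by a clique. If the condition fails, some Markovian distribution of type $\mathcal T$ is not even a limit of distributions which factorise.*

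*Furthermore, suppose that the condition holds, and that $S$ is $G$-closed and shaded so that its light blocks belong to $\mathcal T$. For each prime $\pi$ choose a clique $Y_\pi$ meeting its light blocks, and let $e_\pi(\chi)$ be $1$ if $\chi$ agrees with $\pi$ on $Y_\pi$ and $0$ otherwise. Then a distribution with support $S$ is Markovian if and only if*

$$P(\chi)=\exp\Big(\sum_{\pi\text{ prime}}Q(\pi)e_\pi(\chi)\Big),\qquad\chi\in S, \tag{2.3}$$

*where $Q$ is arbitrary apart from normalisation. The function $Q$ is unique, and is given recursively by*

$$Q(\pi)=\log P(\pi)-\sum_{\substack{\pi'\text{ prime}\\ w(\pi')<w(\pi)}}Q(\pi')e_{\pi'}(\pi). \tag{2.4}$$

**Corollary.** *Let $\mathcal T_k$ consist of the nonempty connected sets with at most $k$ sites. Every Markovian distribution of type $\mathcal T_k$ is Gibbsian if and only if $G$ has no chordless cycle whose length $l$ satisfies $4\le l\le 3k$.*

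To recover the classical theorem, suppose that $P$ is positive, or merely that $S$ is closed under blackening any site. Make black the darkest colour at each site. The light blocks of $\chi$ are then its individual non-black sites, so that $k=1$ and there is no condition on $G$ in either theorem. The primes are the colourings whose non-black sites form a clique. Taking this clique for $Y_\pi$ turns (2.3) into the expansion over light cliques in Clifford (1990, Theorem 2). At the other extreme, $k=|Z|$, there is no condition on the support and $G$ must be chordal.

### 2.2. Light Blocks and Brambles

Here and later, $H$ denotes a subgraph of $G$ with the same sites. We define $H$-closed sets by using $H$ in place of $G$. For the present section the case $H=G$ is sufficient.

**Lemma 1.** *If $S$ is $H$-closed then, for any shading, every light block is $H$-connected.*

*Proof:* Suppose that a light block of $\chi$ splits into nonempty parts $A$ and $B$ with no edge of $H$ between them. Let $\xi\in S$ be darker than $\chi$ and agree with it off $A+B$. The colourings $\chi[A,\xi]$ and $\chi[B,\xi]$ lie in $S$, and their shades add to $w(\chi)+w(\xi)<2w(\chi)$. One of them is darker than $\chi$, contrary to the minimality of the block. □

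The next lemma extends a familiar argument for supports which are connected by single-site changes; compare Fallat et al. (2017).

**Lemma 2.** *If $P$ is of type $\mathcal T$, and $M(A',B')$ holds for all $A',B'\in\mathcal T$ which do not touch, then $P$ is Markovian.*

*Proof:* Suppose that $A$ and $B$ do not touch and that $\chi,\xi\in S$ agree off $A+B$. A *step* is a passage between two members of $S$ which agree off some member of $\mathcal T$ contained in $A+B$. That member is connected, so it lies in $A$ or in $B$, and we speak of an $A$-step or a $B$-step.

Among the members of $S$ which agree with $\chi$ off $A+B$, all but the darkest have a light block in $A+B$. Each can therefore be joined to the darkest by steps, and so there is a sequence of steps from $\chi$ to $\xi$.

Suppose that a step $\eta\to\eta'$ on $B'\subseteq B$ is followed by a step $\eta'\to\eta''$ on $A'\subseteq A$. By $M(A',B')$, the colouring $\eta^*=\eta[A',\eta'']$ satisfies

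$$P(\eta^*)P(\eta')=P(\eta)P(\eta'')>0.$$

Hence the two steps can be made in the opposite order, each keeping its change of colours and its probability ratio. The same is true with $A$ and $B$ interchanged. Putting all the $A$-steps first, and then putting them all last, we find that

$$P(\chi[A,\xi])/P(\chi)=P(\xi)/P(\chi[B,\xi]).$$

This proves (2.1) when its left-hand side is positive. When the right-hand side is positive, apply the same argument to the two colourings which appear there. □

The following descent is in the spirit of reduction by a Gröbner basis (Diaconis and Sturmfels 1998). For natural lattices it becomes the triangular argument of Kahle and Sullivant (2024, Section 6).

**Lemma 3.** *Let $S$ be $G$-closed and shaded, and suppose that the light blocks of each prime $\pi$ are met by a clique $Y_\pi$. Then the functions $e_\pi$ form a basis for the solutions of (2.2) on $S$.*

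*Proof:* Each $e_\pi$ is a clique function, and hence a solution. If $\chi\in S$ is darker than $\pi$, the set on which they differ contains a light block of $\pi$, and so meets $Y_\pi$. Thus

$$e_\pi(\pi)=1,\qquad e_\pi(\chi)=0\ \text{ if }w(\chi)<w(\pi). \tag{2.5}$$

It follows that any given values on the primes are taken by exactly one linear combination of the $e_\pi$.

It remains to show that a solution $R$ which vanishes on the primes is zero. If not, let $\chi$ be the darkest colouring with $R(\chi)\ne0$. It is not prime, so it has light blocks $A$ and $B$ which do not touch. Let $\xi,\eta\in S$ be darker than $\chi$ and agree with it off $A$ and off $B$ respectively. Then $\zeta=\eta[A,\xi]$ lies in $S$, and

$$w(\zeta)=w(\xi)+w(\eta)-w(\chi)<w(\chi).$$

By (2.2), $R(\chi)=R(\xi)+R(\eta)-R(\zeta)=0$, a contradiction. □

**Lemma 4.** *Let $S$ be $G$-closed and let $B_1,\dots,B_m$ be a bramble which no clique meets. Suppose that there are functions $g_i:S\to\{0,1\}$ and colourings $\chi_\epsilon\in S$, $\epsilon\in\{0,1\}^m$, such that*

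(i) *$g_i$ is determined by the colour of any one site of $B_i$;*

(ii) *$g_i(\chi_\epsilon)=\epsilon_i$, and changing $\epsilon_i$ alters $\chi_\epsilon$ only within $B_i$.*

*Then the distribution on $S$ proportional to $1+g_1\cdots g_m$ is Markovian, but it is neither Gibbsian nor a limit of distributions which factorise.*

*Proof:* Suppose that $A$ and $B$ do not touch, and fix the colours off $A+B$. This fixes $g_i$ unless $B_i\subseteq A+B$. The sets $B_i$ contained in $A+B$ are connected and touch pairwise, so they all lie on one side, say in $A$. The probability of a member of $S$ then depends only on its colours in $A$, which gives (2.2).

Each clique misses some $B_i$, and a function on that clique is unaffected by changing $\epsilon_i$. Any product $F$ of clique functions therefore satisfies

$$\prod_{\sum\epsilon_i\text{ even}}F(\chi_\epsilon)=\prod_{\sum\epsilon_i\text{ odd}}F(\chi_\epsilon),$$

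and so does any limit of such products. For the stated distribution both sides are positive and one is twice the other. □

We now describe the smallest offending brambles. An *$H$-ring* consists of three disjoint paths $B_1,B_2,B_3$ of $H$, with $B_i$ running from $a_i$ to $b_i$, such that the edges of $G$ between different paths are precisely $b_1a_2$, $b_2a_3$ and $b_3a_1$. A path may be a single site, but there must be at least four sites altogether. Subscripts are read modulo 3.

**Lemma 5.** *The paths of an $H$-ring form a bramble which no clique meets. Conversely, if no clique meets a given bramble of $H$-connected sets, there is an $H$-ring each of whose paths is chordless in $H$ and contained in a member of that bramble.*

*Proof:* If a clique met each path $B_i$ of a ring at a site $u_i$, we would have $a_i=u_i=b_i$ for every $i$, and the ring would have only three sites.

For the converse, consider brambles which no clique meets and whose members are $H$-connected subsets of members of the given bramble. Choose one with the least sum of cardinalities. Replacing a member by a nonempty $H$-connected proper subset cannot create a clique which meets the family. By minimality, it must destroy pairwise touching.

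A bramble of singletons is met by their union, so some member $B_1$ has more than one site. By deleting an edge of a spanning tree, split it into nonempty $H$-connected sets $A$ and $A'$. Some member $B_2$ does not touch $A$, and some member $B_3$ does not touch $A'$. These are distinct, since each touches $B_1$. No clique meets $B_1,B_2,B_3$, since it would have to meet $A$ or $A'$. By minimality there are no other members.

Choose $a_i,b_i\in B_i$ touching $B_{i-1}$ and $B_{i+1}$ respectively, and join them by a shortest $H$-path within $B_i$. By minimality the path exhausts $B_i$. Moreover $a_i$ is its only site touching $B_{i-1}$, and $b_i$ its only site touching $B_{i+1}$, since otherwise a proper subpath would suffice.

If $z\in B_i\cap B_{i+1}$, then $z$ and its neighbours in $B_i$ all touch $B_{i+1}$, which forces $B_i=z$. Likewise $B_{i+1}=z$, whereas the two sets are distinct. The paths are therefore disjoint, and as $|B_1|\ge2$ they form a ring. □

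### 2.3. Proofs of Theorems 1 and 2

Both proofs use the standard device of copying a variable to several sites (see Lauritzen 1996, Chapter 3). Given $B_1,\dots,B_m\in\mathcal T$ and $\epsilon\in\{0,1\}^m$, let $\chi_\epsilon$ give the site $z$ the colour $(\epsilon_i:z\in B_i)$, and put

$$P(\chi_\epsilon)\propto1+\epsilon_1\cdots\epsilon_m, \tag{2.6}$$

with all other colourings forbidden. The support is defined by requiring neighbours in $B_i$ to agree about $\epsilon_i$, so it is $G$-closed. Shade it by $w(\chi_\epsilon)=\sum2^i\epsilon_i$, assigning the $i$th term to any one site of $B_i$. To darken a colouring, some $\epsilon_i$ must change from $1$ to $0$, and this change alone is enough. Hence every light block is one of the $B_i$, and $P$ is of type $\mathcal T$.

*Proof of Theorem 1:* Under the first condition, any two members of $\mathcal T$ which do not touch include a singleton. Under the second, both are singletons. Sufficiency therefore follows from Lemma 2.

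For necessity, take (2.6) with $m=2$ and with sets $B_1,B_2$ which do not touch. Then $M(B_1,B_2)$ fails. If the colour of a site $z$ is constant, or is a copy of a neighbour's colour, then $M(z,B)$ holds for every $B$ not touching $z$. When neither $B_1$ nor $B_2$ is a singleton this applies to all sites, and $P$ is locally Markovian. When just one is a singleton it applies to all sites but one, and $P$ is pairwise Markovian. □

*Proof of Theorem 2:* The light blocks of a prime form a bramble in $\mathcal T$. If the condition holds, Lemma 3 gives (2.3) and the uniqueness of $Q$, while (2.4) follows from (2.5). If it fails for a bramble $B_1,\dots,B_m$, apply Lemma 4 to (2.6). □

*Proof of the Corollary:* If no clique meets some bramble in $\mathcal T_k$, Lemma 5 with $H=G$ gives a chordless cycle of length between $4$ and $3k$. Conversely, such a cycle can be cut into three paths of at most $k$ sites each, and these form a $G$-ring. □

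### 2.4. Lattice Supports

Theorem 2 is exact for a class of supports. For lattices the criterion is exact for each support separately.

Let every $C_z$ be totally ordered, and call $S$ a *lattice* if it is closed under the sitewise maximum $\vee$ and minimum $\wedge$. The support of any multivariate totally positive distribution is an example. Take a shading in which each $w_z$ is strictly increasing.

Let $\xi_1,\dots,\xi_m$ be the members of $S$ immediately below $\pi\in S$, and let $A_i$ be the set on which $\xi_i$ differs from $\pi$. These sets are disjoint, since $\xi_i\vee\xi_j=\pi$ for $i\ne j$. If $\eta\in S$ is darker than $\pi$, then $\eta\wedge\pi$ lies below some $\xi_i$, so that $\eta$ differs from $\pi$ throughout $A_i$. The light blocks of $\pi$ are therefore exactly $A_1,\dots,A_m$.

**Theorem 3.** *Let $S$ be a nonempty $G$-closed lattice. Every Markovian distribution with support $S$ factorises if and only if the light blocks of each prime are met by a clique.*

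*Proof:* (i) Suppose that the condition fails at a prime $\pi$. By Lemma 1 its blocks $A_i$ form a bramble. For any $\chi\in S$, the colouring $(\chi\wedge\pi)\vee\xi_i$ lies between $\xi_i$ and $\pi$, and so equals one of them. Hence $\chi^z\ge\pi^z$ holds either for all $z\in A_i$ or for none. Put $g_i(\chi)=1$ in the first case and $0$ in the second. Let $\chi_\epsilon$ be the minimum of $\pi$ and those $\xi_i$ for which $\epsilon_i=0$. Lemma 4 now gives a Markovian distribution with support $S$ which does not factorise.

(ii) If the condition holds, Lemma 3 shows that every Markovian distribution with support $S$ is Gibbsian. It remains to show that $S$ is feasible. Let $\chi$ agree on each clique with a member of $S$. The least member of $S$ lies below $\chi$, so there is a greatest member $\xi\le\chi$. Suppose that $D=\{z:\xi^z<\chi^z\}$ is nonempty.

Let $z\in D$, and let $y$ be $z$ or one of its neighbours. If $\theta\in S$ agrees with $\chi$ on $y+z$, then so does $\theta\vee\xi$. There is consequently a least member $\eta_z$ of $S$ which lies above $\xi$ and exceeds it at $z$, and

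$$\eta_z^y\le\chi^y\quad\text{for all }y\in N(z). \tag{2.7}$$

Choose $z\in D$ so that $\eta=\eta_z$ is minimal, and let $A$ be the set on which $\eta$ differs from $\xi$. If $A'$ is the component of $A$ containing $z$, then $\xi[A',\eta]\in S$ by $G$-closure. By the definition of $\eta_z$ we have $A'=A$, so $A$ is connected.

Suppose that $x\in A\cap D$ has $\eta_x=\eta$, and that $y\in A$ is a neighbour of $x$. By (2.7), $\xi^y<\eta^y\le\chi^y$. Thus $y\in D$ and $\eta_y\le\eta$, whence $\eta_y=\eta$ by minimality. Starting from $z$, we reach every site of $A$ in this way. Then (2.7) gives $\xi<\eta\le\chi$, contrary to the choice of $\xi$. Hence $\chi=\xi\in S$. □

For a natural lattice all the blocks are singletons, and Theorems 1 and 3 together give the theorem of Kahle and Sullivant (2024). Theorem 3 requires neither naturality nor two colours.

## 3. Hard Constraints on a Subgraph

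Suppose that the forbidden colourings are specified by arbitrary constraints on the cliques of a subgraph $H$. The support is then $H$-closed. More generally, a field may be specified by a positive density relative to a distribution which is Markovian for $H$. On general colour spaces we interpret $M(A,B)$ as conditional independence.

### 3.1. The Ring Condition

**Theorem 4.** *For a subgraph $H$ of $G$ with the same sites, the following are equivalent.*

(a) *There is no $H$-ring in $G$.*

(b) *Every bramble of $H$-connected sets is met by a clique of $G$.*

(c) *For all finite colour sets, every distribution which is Markovian for $G$ and has $H$-closed support factorises over the cliques of $G$.*

(d) *For all standard Borel colour spaces, if $\mu$ and $P$ are mutually absolutely continuous distributions, Markovian for $H$ and $G$ respectively, then $dP/d\mu$ is almost everywhere a product of positive measurable clique functions of $G$.*

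*If these conditions fail, there are counterexamples to* (c) *and* (d) *with two colours. The conditions can be decided in time polynomial in $|Z|$.*

When $H$ has no edges, (c) and (d) are the Hammersley–Clifford theorem. When $H=G$, (c) is the theorem for chordal graphs.

Lemma 1 and Theorem 2 already show that, under (b), the distributions in (c) have the form (2.3). To deal with the zeros, and with general colour spaces, we use a second argument. It replaces the blackening operators of Clifford (1990) by operators which refill a region in a way that depends on its $H$-neighbours.

### 3.2. Retracts

Throughout this subsection and the next we assume (b). Let $\delta K$ be the set of $H$-neighbours of $K$ outside $K$. For $X\subseteq Z$, call the $H$-components of $Z-X$ its *pieces*. Let $H_X$ be the graph on $X$ in which distinct sites are joined if they are neighbours in $H$, or if both lie in $\delta K$ for some piece $K$.

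For $A\subseteq X$, let $\hat A$ be the union of $A$ and the pieces $K$ for which $\delta K$ meets $A$. Then $\hat A\cap X=A$, and $\hat A$ is $H$-connected whenever $A$ is $H_X$-connected. We call $X$ a *retract* if

(R1) whenever $A,B\subseteq X$ do not touch, neither do $\hat A$ and $\hat B$;

(R2) every bramble of $H_X$-connected sets is met by a clique contained in $X$.

Condition (R1) implies that $H_X$ is a subgraph of the induced graph $G[X]$. Condition (R2) says that this pair of graphs again satisfies (b).

**Lemma 6.** *If $K$ is nonempty and $H$-connected, then $X=N(K)$ is a retract.*

*Proof:* Let $A_1,\dots,A_m$ be nonempty $H_X$-connected sets such that the $\hat A_i$ touch pairwise. Each touches $K$, so by (b) some clique meets $K$ and every $\hat A_i$. Since it meets $K$ the clique lies in $X$, and it therefore meets every $A_i$. This proves (R2).

Applied to two singletons, the same argument shows that if $\hat x$ touches $\hat y$ then $x$ touches $y$. As $\hat A=\bigcup_{x\in A}\hat x$, this proves (R1). □

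The choice of a maximal set in the next lemma is borrowed from proofs of Dirac's (1961) theorem on chordal graphs.

**Lemma 7.** *If $G$ is not complete, there are retracts $X_1,X_2\ne Z$ whose complements do not touch.*

*Proof:* Let $U=\{z:N(z)=Z\}$. Choose $K$ maximal among the nonempty $H$-connected subsets of $Z-U$ with $N(K)\ne Z$. Such sets exist, since any site outside $U$ is one. Put $X_1=N(K)$, which is a retract by Lemma 6.

(i) Suppose that $\delta K\subseteq U$, and put $X_2=Z-K$. Its only piece is $K$, which does not touch $Z-X_1$. Two nonempty subsets of $X_2$ which do not touch both avoid $U$, so they are unchanged by the hat operation. This gives (R1). In a bramble of $H_{X_2}$-connected sets, the members which avoid $U$ are $H$-connected, and so are met by a clique $Y$. The clique $(Y-K)+U$ then meets the whole bramble, which gives (R2).

(ii) Otherwise choose $p\in\delta K-U$, and put $X_2=N(p)$. This is a retract different from $Z$. By maximality, $N(K+p)=Z$. If a site $x\notin X_1$ touched a site $y\notin X_2$, the sets $K+p$, $x$ and $y$ would form a bramble. A clique meeting it would contain a site of $K+p$ touching both $x$ and $y$. But $K$ does not touch $x$, and $p$ does not touch $y$. □

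### 3.3. Refilling Operators

Let $\mu$ be Markovian for $H$, on standard Borel colour spaces. Recall that the colours on two sets are then independent given the colours on any set which separates them in $H$. Successive visits of an $H$-path to $X$ are neighbours in $H_X$, so the marginal $\mu_X$ is Markovian for $H_X$. Also, given $\chi^X$, the colourings of the pieces are independent, and the law of $\chi^K$ depends only on $\chi^{\delta K}$.

Any probability kernel into a standard Borel space can be realised as a measurable function of its argument and a uniform random variable (Kallenberg 2002, Lemma 3.22). We can therefore construct maps $\rho_t$, indexed by a vector $t$ of independent uniform variables and jointly measurable in $(\chi,t)$, with the following properties. The colouring $\rho_t\chi$ equals $\chi$ on $X$. On each piece $K$ it depends only on $\chi^{\delta K}$ and $t$. If $\chi$ has law $\mu$ and $t$ is independent of $\chi$, then $\rho_t\chi$ has law $\mu$.

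By Fubini's theorem, an identity which holds $\mu$-almost everywhere continues to do so, for almost every $t$, when $\rho_t\chi$ is substituted for $\chi$. We shall use only finitely many such identities.

Call a real measurable function $f$ *additive* if, whenever $A$ and $B$ do not touch, there are real measurable functions $g$ and $h$ such that

$$f(\chi)=g(\chi^{Z-A})+h(\chi^{Z-B})\quad\mu\text{-almost everywhere}. \tag{3.1}$$

Measurable clique functions are additive, and the additive functions form a vector space.

**Lemma 8.** *Under* (b), *every additive function is almost everywhere a sum of measurable clique functions.*

*Proof:* We use induction on $|Z|$. There is nothing to prove if $G$ is complete.

First let $X\ne Z$ be a retract, and suppose that $A,B\subseteq X$ do not touch. By (R1) we can apply (3.1) to $\hat A$ and $\hat B$. Off $\hat A$, the colouring $\rho_t\chi$ depends on $\chi$ only through $\chi^{X-A}$, and similarly for $B$. Hence, for almost every $t$, the function $f\circ\rho_t$ of $\chi^X$ is additive for $G[X]$ and $\mu_X$. By (R2) and induction, it is almost everywhere a sum of clique functions.

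Now take $X_1$ and $X_2$ from Lemma 7. Refill outside $X_1$, and put $f_1=f\circ\rho_t$. By (3.1) we have $f=g(\chi^{X_1})+h(\chi^{X_2})$ almost everywhere. For almost every $t$, therefore, $f_1$ is a sum of clique functions and $f-f_1$ is equal almost everywhere to

$$f_2(\chi)=h(\chi^{X_2})-h\big((\rho_t\chi)^{X_2}\big).$$

Fix such a $t$. For each piece $K$ of $X_1$ we have $\delta K\subseteq X_2$, since the complements of $X_1$ and $X_2$ do not touch. Thus $f_2$ depends only on $\chi^{X_2}$. It is additive, and refilling outside $X_2$ leaves it unchanged. By the preceding paragraph it too is a sum of clique functions. □

### 3.4. Proof of Theorem 4

The equivalence of (a) and (b) is Lemma 5.

Assume (b), and let $\mu$ and $P$ be as in (d). Write $p_X=dP_X/d\mu_X$, choosing positive finite versions. If $A$ and $B$ do not touch, their colours are conditionally independent under both distributions. The conditional density is then the product of its two marginal densities, so that

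$$p_Z=p_{Z-A}\,p_{Z-B}/p_{Z-(A+B)}\quad\text{almost everywhere}.$$

Hence $\log p_Z$ is additive, and Lemma 8 gives (d).

For (c), take $\mu$ to be uniform on the $H$-closed support $S$. Then (d) shows that $P$ is Gibbsian. We prove that $S$ is feasible by induction on $|Z|$, the case of a complete graph being trivial. Let $\chi$ agree on each clique with a member of $S$, and take $X_1,X_2$ from Lemma 7. The restriction of $S$ to $X_i$ is the support of $\mu_{X_i}$, and so is $H_{X_i}$-closed. By induction there is a colouring $\xi_i\in S$ which agrees with $\chi$ on $X_i$. Now $\xi_1$ and $\xi_2$ agree off the two complements, which do not touch. Therefore $\chi=\xi_1[Z-X_1,\xi_2]\in S$.

If (a) fails, apply (2.6) to the three paths of a ring. They are disjoint, so two colours suffice. They are $H$-connected, so the support is $H$-closed. By Lemma 4 this distribution violates (c), and it violates (d) with $\mu$ uniform on the support.

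It remains to give the test. We claim that a ring exists if and only if there are edges $b_1a_2$, $b_2a_3$, $b_3a_1$ of $G$ with $a_1\ne b_1$, and $H$-paths $B_i$ from $a_i$ to $b_i$, such that

$$B_i\cap N(b_{i-1})=a_i,\qquad B_i\cap N(a_{i+1})=b_i,\qquad i=1,2,3. \tag{3.2}$$

A ring satisfies these conditions when suitably numbered. Conversely, suppose that they hold and that there is no ring, so that (b) holds.

If $B_i$ touched $B_{i+1}-a_{i+1}$, these two sets and $a_{i+1}$ would form a bramble of $H$-connected sets. A clique meeting it would contain $a_{i+1}$, and hence $b_i$. It would also contain a site of $B_{i+1}-a_{i+1}$, which would touch $b_i$, contrary to (3.2). So $b_i$ and $a_{i+1}$ are the only touching pair of sites from $B_i$ and $B_{i+1}$. A clique meeting the bramble $B_1,B_2,B_3$ must then meet $B_1$ in a site equal to both $a_1$ and $b_1$. This contradiction proves the claim.

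Once the three edges have been chosen, (3.2) restricts each path separately, by excluding certain sites. Three connectivity searches for each of the $O(|E|^3)$ choices therefore decide (a). □

### 3.5. Statistical Applications

If $G$ is a cycle with at least four sites, any ring occupies the whole cycle. The conclusions of Theorem 4 therefore hold exactly when at least four edges are free of constraints.

For a rectangular array of pixels with at least two rows and two columns, the two usual neighbourhood systems behave quite differently. With four neighbours, every edge lies on a chordless square. A single constrained edge produces a ring, and factorisation can fail.

With eight neighbours, let $H$ consist of all the horizontal edges. The $H$-connected sets are intervals in rows, and a bramble of them lies within two adjacent rows. If $c$ is the largest of their left endpoints, every interval contains a pixel in column $c$ or column $c-1$. The bramble is thus met by a $2\times2$ square, which is a clique.

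It follows that arbitrary rules of succession can be imposed on horizontally adjacent labels. Every Markov field whose support is defined by these rules is a product of functions of $2\times2$ squares, and (2.3) parametrises all such fields without redundancy. For example, there may be three labels, with horizontal neighbours required to differ. On an array of size at least $3\times3$, none of the earlier sufficient conditions described in Section 1 applies to this model.

Part (d) gives the corresponding result for continuous grey levels. Let $\mu$ make the rows independent Markov chains which either repeat their current level or jump to a new one. Such a distribution need not have a density with respect to any product measure. Nevertheless, every eight-neighbour Markov field with the same null sets has a density, relative to $\mu$, which factorises over the $2\times2$ squares.
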